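# The Cost of Distributional Robustness in Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction finds an $\varepsilon$-stationary point of an average of $N$ smooth nonconvex losses with $O(N+\sqrt N\varepsilon^{-2})$ gradient queries. Distributionally robust learning replaces the average by a worst-case reweighting. We determine how much of the speed-up survives. We show that (i) for every permutation-invariant uncertainty set of total variation radius $\delta$, the query complexity is $\Theta((\sqrt N+N\sqrt\delta)\varepsilon^{-2})$, (ii) a KL or $\chi^2$ penalty of strength $\nu$ replaces $\sqrt\delta$ by $\min\{\sqrt\delta,(\varepsilon^2/\nu)^{1/4}\}$, and (iii) the conditional value at risk at level $\alpha\le1/2$ with gradient noise $\sigma$ has complexity $\Theta(\min\{N,\sigma^2/(\alpha\varepsilon^2)\}\,\varepsilon^{-2})$. The bounds are tight up to absolute constants for large enough $N$ and small enough $\varepsilon$. The first two rates are attained by one adaptive importance sampling method, which needs no bound on the losses or their gradients. The lower bounds hold for all randomized algorithms.

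## 1 Introduction

Models trained on the average loss can perform badly on rare or shifted data. Distributionally robust optimization (DRO) addresses this by letting an adversary reweight the training examples:

$$\min_x\ F(x):=h(f_1(x),\dots,f_N(x)),\qquad h(z):=\max_{p\in\mathcal S_N}\ \langle p,z\rangle-\psi(p).\tag{1}$$

Here $\mathcal S_N$ is the probability simplex and $\psi$ encodes an uncertainty set or a penalty. Examples are the maximum loss [4], the conditional value at risk (CVaR) [15], variance regularization [13] and the entropic risk. For convex losses there are efficient stochastic methods [3, 5, 11, 12] and, in several regimes, matching lower bounds [4, 11].

Less is known for $L$-smooth nonconvex losses. Let $\Delta$ be the initial gap. For the plain average, recursive variance reduction [9, 14] needs $O(N+\sqrt N L\Delta/\varepsilon^2)$ queries, and has rate $\varepsilon^{-3}$ under bounded noise. Both rates are optimal under mean-squared smoothness [1, 9, 19], and individually smooth finite sums are the subject of [20]. For (1), the prox-linear method [8] needs $O(NL\Delta/\varepsilon^2)$ queries. Stochastic methods have rate $\varepsilon^{-4}$ for weakly convex objectives [7] and for smoothed CVaR [10]. Variance-reduced prox-linear methods [17] treat a convex function of an *average* of smooth maps. Writing (1) in that form inflates the smoothness constant by a power of $N$, and their faster rate for smooth outer functions also depends on Lipschitz constants of the inner maps.

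This leaves a gap between $\sqrt N$ and $N$ for finite sums, and between $\varepsilon^{-3}$ and $\varepsilon^{-4}$ for CVaR. In particular, it was unclear whether any sampling scheme could bring the benefits of variance reduction to nonconvex CVaR.

**Our contributions.** We close both gaps. Specifically, we

1. introduce a modulus of $h$ that determines how long old information about the losses stays usable (Section 2);
2. give an adaptive sampling method, valid for every $h$, whose cost is governed by this modulus (Section 3);
3. prove lower bounds for all randomized algorithms (Section 4);
4. show that the bounds match for every permutation-invariant uncertainty set, with or without a KL or $\chi^2$ penalty, and that $\varepsilon^{-4}$ is the optimal rate for CVaR under bounded noise when $N$ is large (Section 5).

**Notation.** The norm $\|\cdot\|$ is Euclidean, $f=(f_1,\dots,f_N)$, and $\bar p$ is the uniform distribution. The letters $c,C$ denote positive absolute constants that may change between occurrences. A *risk* is a function $h$ as in (1), with $\psi$ closed and convex and $\min_{\mathcal S_N}\psi=0$. Thus $h(0)=0$, $h(z+t\mathbf 1)=h(z)+t$, and $\partial h(z)$ is the set of maximizers in (1). A risk is *symmetric* if it is permutation-invariant, in which case $\bar p\in\partial h(0)$.

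## 2 Robust Optimization with Full Information

In this section we fix the model and ask why the standard method reads all the data in every step.

### 2.1 Stationarity and Query Complexity

Each $f_i$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$. Then $F+\frac L2\|\cdot\|^2$ is convex and $\partial F(x)=\{\sum_ip_i\nabla f_i(x):p\in\partial h(f(x))\}$. As in [7, 8], we measure stationarity by the gradient of the Moreau envelope,

$$G(x):=2L\|x-\hat x\|,\qquad \hat x:=\arg\min_y\ F(y)+L\|y-x\|^2 .$$

The set $\partial F(\hat x)$ contains a vector of norm $G(x)$.

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Let $\mathcal Q_h$ be the smallest number of queries with which a randomized algorithm finds $x$ with $G(x)\le\varepsilon$, with probability at least $2/3$, on every instance in every dimension. The algorithm knows $h,L,\Delta,\varepsilon$.

Weights that are nearly optimal and have a small gradient certify stationarity.

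**Lemma 2.1.** *Let $p\in\mathcal S_N$ and $\gamma=F(x)-\langle p,f(x)\rangle+\psi(p)$. Then $G(x)^2\le8L\gamma+4\|\sum_ip_i\nabla f_i(x)\|^2$.*

The proofs for this section and the next are in Appendix A.

### 2.2 The Modulus of a Risk

The prox-linear method linearizes all $N$ losses at each of its $O(L\Delta/\varepsilon^2)$ iterates. At the target accuracy, a step has length about $\varepsilon/L$ and gains about $\varepsilon^2/L$. After $k$ such steps, an old linearization is wrong by about $k^2\varepsilon^2/L$. The first-order effect of this error on $h$ is a weighted sum, whose gradient can be estimated by sampling. The remainder is measured by

$$\omega(D):=\sup\{h(z+e)-h(z)-\langle p,e\rangle:\ z\in\mathbb R^N,\ p\in\partial h(z),\ \|e\|_\infty\le D\}.$$

**Lemma 2.2.** *The function $\omega$ is convex, nondecreasing and $2$-Lipschitz, with $\omega(0)=0$. If $p\in\partial h(z)$ and $p'\in\partial h(z')$, then*

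$$D\|p'-p\|_1\le\big[h(z)-h(z')-\langle p',z-z'\rangle\big]+\omega(D).\tag{2}$$

For symmetric $h$ we also use $\omega_\pm(D):=h(De^\pm)$, where $e^\pm$ has $\lfloor N/2\rfloor$ entries $+1$, as many entries $-1$, and at most one zero. It is convex and satisfies $0\le\omega_\pm(D)\le\min\{D,\omega(D)\}$. Define the *horizons*

$$s:=\sup\{k\ge0:\omega(k^2\varepsilon^2/L)\le\varepsilon^2/L\},\qquad s_\pm:=\sup\{k\ge0:\omega_\pm(k^2\varepsilon^2/L)\le\varepsilon^2/L\}.$$

They satisfy $1/\sqrt2\le s\le s_\pm\le\infty$ and $s_\pm\ge1$.

**Example 2.3.** For the average, $\omega=0$ and $s=\infty$. For the maximum, $\omega_\pm(D)=D$ and $s_\pm=1$.

## 3 Adaptive Sampling with Stale Information

We now show that one full pass per $\min\{s,\sqrt N\}$ steps is enough.

### 3.1 The Proposed Method

The method stores the tangents $\ell_i$ of the losses at an anchor $a$. The errors $e_i:=f_i-\ell_i$ are unknown, but they obey

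$$|e_i(x)|\le\tfrac L2\|x-a\|^2,\qquad\|\nabla e_i(x)\|\le L\|x-a\|.$$

We keep $\|x_t-a\|\le\rho$, weights $p_t\in\partial h(\ell(x_t))$, and an estimate $b_t$ of the correction $b_t^\star:=\sum_ip_{t,i}\nabla e_i(x_t)$.

Suppose that the iterate moves by $d_t=x_{t+1}-x_t$ and the weights move to $p_t^+$. The correction then changes by $\sum_iY_{t,i}$, where

$$Y_{t,i}:=p^+_{t,i}\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big)+(p^+_{t,i}-p_{t,i})\nabla e_i(x_t).$$

Each term has a bound that costs no query:

$$\|Y_{t,i}\|\le u_{t,i}:=L\|d_t\|\,p^+_{t,i}+L\rho\,|p^+_{t,i}-p_{t,i}|.\tag{3}$$

We sample in proportion to these bounds.

> **Algorithm 1.** Set $\eta=c\varepsilon^2/L$, $T=\lceil\Delta/\eta\rceil$, $\tau=\lceil\sqrt N\rceil$ and $\rho=\min\{s,\sqrt N\}\sqrt{\eta/(2L)}$.
>
> To *reset* at $x_t$, query all losses at $a:=x_t$, choose $p_t\in\partial h(f(x_t))$ and set $b_t=0$.
>
> Reset at $x_0=0$. For $t=0,\dots,T-1$:
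>
> 1. Let $x_{t+1}$ minimize $h(\ell(x))+\langle b_t,x\rangle+3L\|x-x_t\|^2$. Let $p_t^+\in\partial h(\ell(x_{t+1}))$ be a multiplier, so that $\sum_ip^+_{t,i}\nabla f_i(a)+b_t+6Ld_t=0$.
> 2. If $\tau$ divides $t+1$ or $\|x_{t+1}-a\|>\rho$, reset at $x_{t+1}$.
> 3. Otherwise set $p_{t+1}=p_t^+$ and draw $4\tau$ independent indices with probabilities $u_{t,i}/\|u_t\|_1$. Let $b_{t+1}$ be $b_t$ plus the sample mean of $Y_{t,i}\|u_t\|_1/u_{t,i}$. If $u_t=0$, let $b_{t+1}=b_t$.
>
> Return a uniformly random point among $x_1,\dots,x_T$.

The recursive estimator comes from [9, 14]. Sampling in proportion to upper bounds appears in [18], and deriving the distribution from deterministic bounds maintained along the trajectory appears in [16]. Sampling from a difference of weights is due to [6]. Weights computed from tangents inside a ball were used in [5] for the convex maximum.

### 3.2 Properties of the Method

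**Theorem 3.1.** *For every risk $h$,*

$$\mathcal Q_h\le C\Big(N+\Big(\sqrt N+\frac Ns\Big)\frac{L\Delta}{\varepsilon^2}\Big).$$

The difficulty is that the gradients are unbounded, so a short step can change the weights completely. Inequality (2) resolves this. A large change of the weights forces an extra decrease of the model, and that decrease pays for both the bias and the variance that the change causes.

**Computational cost.** Step 1 is a strongly convex problem of the same form as a prox-linear step. It uses no queries, and we assume it is solved exactly. All our bounds count queries.

## 4 Lower Bounds

Let $\mathcal Q_h^\sigma$ be the complexity on instances that also satisfy $\|\nabla f_i(x)-\nabla f_k(x)\|\le\sigma$ for all $i,k,x$. The risk $\mathrm{CVaR}_\alpha$ is (1) with $\psi$ the indicator of $\{p:\max_ip_i\le1/(\alpha N)\}$.

**Theorem 4.1.** *Let $h$ be symmetric and $N\ge C$.*

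*(a) If $L\Delta/\varepsilon^2\ge Cs_\pm$, then $\mathcal Q_h\ge c\,(N/s_\pm)\,L\Delta/\varepsilon^2$.*

*(b) If $s\ge C\sqrt N$ and $L\Delta/\varepsilon^2\ge C\sqrt N$, then $\mathcal Q_h\ge c\sqrt N\,L\Delta/\varepsilon^2$.*

*(c) Let $h=\mathrm{CVaR}_\alpha$ with $1/N\le\alpha\le1/2$. If $L\Delta/\varepsilon^2\ge C$ and $\sigma^2\ge C\varepsilon^2\log(1/\alpha)$, then*

$$\mathcal Q_h^\sigma\ge c\min\Big\{N,\frac{\sigma^2}{\alpha\varepsilon^2}\Big\}\frac{L\Delta}{\varepsilon^2}.$$

The proof is in Appendix B. Like the constructions of [1, 2], it is a chain of hidden directions that must be found in order.

**The mechanism.** Each link of our chain is locked by a sign vector $\theta^j\in\{\pm1\}^n$, and a single loss reveals at most one sign. The risk forces an auxiliary variable $y$ towards $\theta^j/\sqrt n$, which opens the lock. Hence there is no stationary point before the end of the chain. An algorithm, however, must learn a constant fraction of the signs to place $y$ there. In case (a), smoothness allows the losses to switch from one sign vector to the next within $O(s_\pm)$ steps. The algorithm therefore needs $\Omega(N)$ queries per $O(s_\pm)$ steps.

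Part (b) covers risks that are very close to the average. We claim no novelty for the average itself, see [9, 19, 20].

## 5 Example Risks

In this section we evaluate the bounds for the risks used in practice. Details are in Appendix C.

**Uncertainty sets and divergence penalties.** Let $P\subseteq\mathcal S_N$ be nonempty, closed, convex and permutation-invariant, with radius $\delta:=\max_{p\in P}\frac12\|p-\bar p\|_1$. Let $\Omega(p)$ be $\mathrm{KL}(p\|\bar p)$ or $\frac N2\|p-\bar p\|^2$. For $\nu\ge0$ consider

$$h(z)=\max_{p\in P}\ \langle p,z\rangle-\nu\,\Omega(p).\tag{4}$$

With $\nu=0$, these are all law-invariant coherent risk measures on $N$ equally likely points.

**Lemma 5.1.** *For (4) with $N\ge2$,*

$$\min\Big\{\frac{\delta D}2,\frac{D^2}{36\nu}\Big\}\le\omega_\pm(D)\le\omega(D)\le\min\Big\{4\delta D,\frac{D^2}{2\nu}\Big\}.$$

**Theorem 5.2.** *For every risk of the form (4),*

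$$\mathcal Q_h=\Theta\left(\Big(\sqrt N+N\min\Big\{\sqrt\delta,\Big(\frac{\varepsilon^2}{\nu L}\Big)^{1/4}\Big\}\Big)\frac{L\Delta}{\varepsilon^2}\right),$$

*provided that $N\ge C$ and the expression inside $\Theta$ is at least $CN$. The constants are absolute.*

*Proof.* Put $k=\max\{\delta^{-1/2},(\nu L/\varepsilon^2)^{1/4}\}$. Lemma 5.1 gives $k/2\le s\le s_\pm\le\sqrt6\,k$, so the upper bound follows from Theorem 3.1. If $s\ge C\sqrt N$, the term $\sqrt N$ dominates and Theorem 4.1(b) applies. Otherwise $s_\pm=O(\sqrt N)$, the term $N/k$ dominates, and Theorem 4.1(a) applies. ∎

| Objective | $\mathcal Q_h$ divided by $L\Delta/\varepsilon^2$, up to constants |
|---|---|
| maximum loss | $N$ |
| $\mathrm{CVaR}_\alpha$, $1/N\le\alpha\le1$ | $\sqrt N+N\sqrt{1-\alpha}$ |
| KL or $\chi^2$ ball of radius $\beta\le1$ | $\sqrt N+N\beta^{1/4}$ |
| variance regularization ($\chi^2$ ball, $\beta=1/N$) | $N^{3/4}$ |
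| entropic risk, $\nu\ge\varepsilon^2/L$ | $\sqrt N+N(\varepsilon^2/(\nu L))^{1/4}$ |

**CVaR with bounded noise.** When $N$ is very large, one avoids full passes and relies on a noise bound.

**Theorem 5.3.** *Under the assumptions of Theorem 4.1(c),*

$$\mathcal Q^\sigma_{\mathrm{CVaR}_\alpha}=\Theta\Big(\min\Big\{N,\frac{\sigma^2}{\alpha\varepsilon^2}\Big\}\frac{L\Delta}{\varepsilon^2}\Big).$$

Thus already at $\alpha=1/2$, neither the $\sqrt N$ rate nor the $\varepsilon^{-3}$ rate is attainable. This holds although every loss is smooth and the algorithm may choose and revisit examples freely.

## 6 Conclusion

For smooth nonconvex losses, the query cost of a symmetric uncertainty set depends only on its total variation radius. Robustness costs only a constant factor up to radius $1/N$, and it removes the entire benefit of variance reduction at constant radius. A divergence penalty restores that benefit at high accuracy.

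Our lower bounds use high dimension, and Theorem 5.2 concerns losses with no noise bound. The exact dependence on $\sigma$ outside the setting of Theorem 5.3 remains open. So does the complexity of general non-symmetric sets, for which Theorem 3.1 gives only an upper bound.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[3] Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.

[4] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.

[5] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

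[6] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[7] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[8] D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.

[9] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[10] J. Jin, B. Zhang, H. Wang, L. Wang. Non-convex distributionally robust optimization: non-asymptotic analysis. *NeurIPS*, 2021.

[11] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

[12] R. Mehta, J. Diakonikolas, Z. Harchaoui. Drago: primal-dual coupled variance reduction for faster distributionally robust optimization. arXiv:2403.10763.

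[13] H. Namkoong, J. Duchi. Variance-based regularization with convex objectives. *NIPS*, 2017.

[14] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[15] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

[16] S. Stich, A. Raj, M. Jaggi. Safe adaptive importance sampling. *NIPS*, 2017.

[17] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

[18] P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

[19] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[20] Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. Preprint, as cited in arXiv:2611.04806.

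---

# Appendix

## A Efficiency of the Proposed Method

**Proof of Lemma 2.1.** Let $u=\hat x-x$ and $v=\sum_ip_i\nabla f_i(x)$. Since $F+L\|\cdot-x\|^2$ is $L$-strongly convex,

$$F(x)\ge F(\hat x)+\tfrac{3L}2\|u\|^2.\tag{5}$$

Also $F(\hat x)\ge\langle p,f(\hat x)\rangle-\psi(p)\ge F(x)-\gamma-\|v\|\|u\|-\frac L2\|u\|^2$. Hence $L\|u\|^2\le\gamma+\|v\|\|u\|$, and Young's inequality gives $L^2\|u\|^2\le2L\gamma+\|v\|^2$. ∎

**Proof of Lemma 2.2.** Writing $e=De'$ shows that $\omega$ is a supremum of convex functions of $D$. Together with $0\le\omega(D)\le2D$, this gives the first claim. For $\|e\|_\infty\le D$,

$$h(z')+\langle p',z+e-z'\rangle\le h(z+e)\le h(z)+\langle p,e\rangle+\omega(D).$$

Take $e=D\,\mathrm{sign}(p'-p)$. ∎

**Proof of Theorem 3.1.** Since $\eta\le\varepsilon^2/L$, convexity of $\omega$ gives $\omega(2L\rho^2)\le\eta$. In step $t$, the symbols $\ell$ and $e$ refer to the anchor at the start of the step. Put $\xi_t=b_t-b_t^\star$ and

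$$B_t=h(\ell(x_t))-h(\ell(x_{t+1}))-\langle p_t^+,\ell(x_t)-\ell(x_{t+1})\rangle\ge0 .$$

By (2),

$$2L\rho^2\|p_t^+-p_t\|_1\le B_t+\eta.\tag{6}$$

*Descent.* The optimality condition in step 1 gives

$$h(\ell(x_{t+1}))-h(\ell(x_t))=-B_t-\langle b_t,d_t\rangle-6L\|d_t\|^2 .$$

We have $\|e(x_{t+1})\|_\infty\le L\rho^2+L\|d_t\|^2$. As $\omega$ is $2$-Lipschitz,

$$\gamma_t:=F(x_{t+1})-h(\ell(x_{t+1}))-\langle p_t^+,e(x_{t+1})\rangle\le\eta+2L\|d_t\|^2.\tag{7}$$

Convexity of $h$ gives $F(x_t)\ge h(\ell(x_t))+\langle p_t,e(x_t)\rangle$. Smoothness and (6) give

$$\langle p_t,e(x_{t+1})-e(x_t)\rangle\le\langle b_t^\star,d_t\rangle+\tfrac L2\|d_t\|^2,$$

$$\langle p_t^+-p_t,e(x_{t+1})\rangle\le\tfrac12(B_t+\eta)+2L\|d_t\|^2 .$$

We add these relations and use $-\langle\xi_t,d_t\rangle\le\|\xi_t\|^2/(2L)+L\|d_t\|^2/2$. This yields

$$F(x_{t+1})\le F(x_t)-\tfrac12B_t-L\|d_t\|^2+\frac{\|\xi_t\|^2}{2L}+\tfrac32\eta.\tag{8}$$

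*Variance.* By (3), (6) and $\|p_t^+-p_t\|_1\le2$,

$$\|u_t\|_1^2\le2L(L\|d_t\|^2+B_t+\eta).\tag{9}$$

Each sample in step 3 has mean $\sum_iY_{t,i}$ and norm at most $\|u_t\|_1$. The decision to reset is made before sampling, so

$$\mathbb E\|\xi_{t+1}\|^2\le\mathbb E\|\xi_t\|^2+\mathbb E\|u_t\|_1^2/(4\tau).$$

Moreover $\xi_t=0$ whenever $\tau$ divides $t$. With $Z:=\mathbb E\sum_t(B_t+L\|d_t\|^2)$ we obtain $\sum_t\mathbb E\|\xi_t\|^2\le\frac L2(Z+T\eta)$. Summing (8) gives $Z/2\le\Delta+\frac32T\eta+\frac14(Z+T\eta)$. Since $\Delta\le T\eta$,

$$Z\le11T\eta,\qquad\sum_t\mathbb E\|\xi_t\|^2\le6LT\eta.\tag{10}$$

*Stationarity.* Apply Lemma 2.1 at $x_{t+1}$ with weights $p_t^+$. Its gap $\gamma$ equals $\gamma_t$, and

$$\sum_ip^+_{t,i}\nabla f_i(x_{t+1})=-6Ld_t-\xi_t+\sum_iY_{t,i}.$$

By (7), (9) and (10), $\frac1T\sum_t\mathbb E\,G(x_{t+1})^2\le CL\eta$. This is at most $\varepsilon^2/10$ if the constant in $\eta$ is small enough.

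*Queries.* Step 3 and the scheduled resets cost $O(N+T\sqrt N)$. The number of other resets is at most $\sum_t\|d_t\|/\rho$. By Cauchy–Schwarz its expectation is at most

$$\sqrt{TZ/L}\,/\rho\le\sqrt{22}\,T/\min\{s,\sqrt N\}.$$

So the expected cost obeys the claimed bound. We stop the method at ten times this bound. By Markov's inequality it succeeds with probability at least $4/5$. ∎

## B Proof of the Lower Bounds

**Normalization.** We construct losses $\tilde f_i$ with a starting point $z_0$. They are $L_0$-smooth for an absolute constant $L_0\ge1$. The actual instance is

$$f_i(x)=\Lambda\,\tilde f_i(z_0+4\varepsilon x/\Lambda),\qquad\Lambda=16L_0\varepsilon^2/L .$$

These losses are $L$-smooth. A point with $G\le\varepsilon$ corresponds to a normalized point within distance $1$ of one that has a subgradient of norm at most $1/4$.

From now on we drop the tildes and replace $h$ by $h(\Lambda\,\cdot)/\Lambda$, which leaves CVaR unchanged. The numbers $s,s_\pm$ keep their original values. Since $\Lambda\ge\varepsilon^2/L$, convexity shows that the normalized risk has $\omega_\pm(s_\pm^2)\ge1$ in case (a). In case (b) it has $\omega(C'N)\le1$ for any prescribed absolute constant $C'$, if the constant in the assumption is large enough.

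### B.1 The Construction

**Cells.** We form $n$ groups of indices. Each group has $2q$ cells, $q$ of sign $+1$ and $q$ of sign $-1$. Each cell contains $m$ indices. The remaining indices are *idle*. In cases (a) and (b), take $n=\lfloor N/2\rfloor$ and $q=m=1$. In case (c), take

$$n=\min\{\lfloor N/4\rfloor,\lfloor c\sigma^2/\varepsilon^2\rfloor\},\qquad m=\max\Big\{1,\Big\lfloor\frac{\alpha N}{2n}\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac N{4nm}\Big\rfloor .$$

Then $m\ge\alpha N/(4n)$ and $1\le q\le1/\alpha$, at least half of the indices are idle, and

$$nq\ge\frac N{8m}\ge c\min\Big\{N,\frac{\sigma^2}{\alpha\varepsilon^2}\Big\}.\tag{11}$$

Also $q=1$ if $n=\lfloor N/4\rfloor$. So in all three cases the assumptions give $n\ge C\log(2q)$.

**Secrets.** Fix $T\ge2$. For each stage $j\le T+1$, one cell in each group is *marked*. Let $\theta^j_b$ be the sign of the marked cell in group $b$. The marks of stages $1$ and $T+1$ are fixed, and all others are independent and uniform.

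The variable is $z=(x,y)$, with $y\in\mathbb R^n$ and $x=(x^1,\dots,x^T)$, $x^j\in\mathbb R^{d_0}$. Each block $x^j$ has a secret coordinate $a_j$, independent and uniform. The start is $z_0=(0,\theta^1/\sqrt n)$.

**The common part.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Fix a smooth odd $V$ with $V(t)=t$ on $[-2,2]$, $0\le V'\le1$, $|V|\le3$ and $V'$ compactly supported. Put $C_0=12\|\chi'\|_\infty$ and $K=3C_0+8$.

The stage length $S$ is $S_0s_\pm$, $S_0\sqrt N$ and $S_0$ in cases (a), (b) and (c). Put $R=R_0S$. Here $S_0$ and $R_0$ are large absolute constants. For $j\le T$ define

$$t_j=x^j_{a_j}\big(1-\chi(\|x^j\|/R-1)\big),\qquad\mu_j=1-\chi(t_j/S-1),\qquad w_j=\mu_j\prod_{k<j}(1-\mu_k),$$

and let $w_{T+1}=\prod_{k\le T}(1-\mu_k)$. The *windows* $w_j$ are nonnegative and sum to one. They select the first stage whose progress $t_j$ has not reached $2S$. The *lock* of stage $j$ is

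$$\gamma_j(y)=\chi(4\kappa_j(y)-2),\qquad\kappa_j(y)=\frac1n\sum_b\theta_b^jV(\sqrt n\,y_b).$$

It equals $0$ if $\kappa_j\le1/2$ and $1$ if $\kappa_j\ge3/4$. Let $U(0)=0$ and $U'(t)=-\chi(|t|-1)(1-\chi(t-2S))$. Set

$$g(z)=\sum_{j\le T}\Big[U(t_j)-w_j\gamma_j(y)V(t_j)+\tfrac12(\|x^j\|-R/2)_+^2\Big]+\tfrac12(\|y\|-1)_+^2 .$$

**The individual parts.** Let $f_i=g+r_i$, so that $F=g+h(r)$. Idle indices have $r_i=0$. For an index $i$ in a cell of sign $\varsigma$ in group $b$, let

$$W_i=\sum_jw_j\mathbf 1\{i\text{ is marked at stage }j\}.$$

When $q=1$, we have $\Phi_b:=\sum_jw_j\theta_b^j=\varsigma(2W_i-1)$. Define

$$r_i=\begin{cases}A\,(2W_i-1-\varsigma\sqrt n\,y_b)&\text{in (a) with }A=Ks_\pm^2,\text{ and in (c) with }A=4K,\\[2pt]-K\sqrt n\,S\,V(y_b/S)\,\Phi_b&\text{in (b).}\end{cases}$$

### B.2 Smoothness and Initial Gap

**Lemma B.1.** *For constants $|c_j|\le1$, the function $W=\sum_jc_jw_j$ has $\|\nabla W\|\le C/S$ and $\|\nabla^2W\|\le C/S^2$, where $C$ depends only on $\chi$.*

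*Proof.* We have $\|\nabla t_j\|\le C$ and $\|\nabla^2t_j\|\le C/R$. Hence $\|\nabla^2\mu_j\|\le H:=C/S^2$. Since $\mu_j\ge0$, this implies $\|\nabla\mu_j\|^2\le2H\mu_j$.

Let $M_k=\mu_1+\dots+\mu_k$. Then $\sum_k\mu_ke^{-M_k}\le\int_0^\infty e^{-t}dt=1$. The function $W$ is multilinear in $\mu$. It is the mean of $c_J$, where $J$ is the first success in independent trials with probabilities $\mu_j$, and $J=T+1$ if there is none. Therefore, for $k<l$,

$$\Big|\frac{\partial W}{\partial\mu_k}\Big|\le2\prod_{j<k}(1-\mu_j)\le2e^{1-M_k},\qquad\Big|\frac{\partial^2W}{\partial\mu_k\partial\mu_l}\Big|\le2\prod_{j<l,\,j\ne k}(1-\mu_j)\le2e^{2-(M_k+M_l)/2}.$$

The $\mu_k$ depend on different blocks, so $\|\nabla W\|^2\le8e^2H$. For a unit vector $v$ with blocks $v^k$,

$$|v^\top\nabla^2W\,v|\le2H+4e^2H\Big(\sum_k\sqrt{\mu_k}\,e^{-M_k/2}\|v^k\|\Big)^2\le(2+4e^2)H.\qquad∎$$

**Smoothness.** The Hessian of $\sum_jU(t_j)$ is block diagonal and bounded. Each $\kappa_j$ has gradient of norm at most $1$ and a bounded diagonal Hessian. So $c_j:=\gamma_jV(t_j)$ has bounded value, gradient and Hessian. The second derivative of $\sum_jw_jc_j$ along a unit vector is $\sum_j(w_j''c_j+2w_j'c_j'+w_jc_j'')$. It is bounded by Lemma B.1, applied with the coefficients frozen at the point in question. The quadratic penalties are together $1$-smooth.

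Finally, $\|\nabla^2r_i\|$ is at most $CA/S^2$ in cases (a) and (c), and at most $CK\sqrt n/S$ in case (b). All these bounds are absolute constants, which defines $L_0$.

In case (c) we also have $\|\nabla r_i\|\le C\sqrt n$. After rescaling, the gradients differ by at most $C\varepsilon\sqrt n\le\sigma$.

**Lemma B.2.** *Consider case (a) or (c). Suppose $w_j=1$, and let $E=\|\sqrt n\,y-\theta^j\|_1/n$. Then $h(r)\ge KE-1$, and $h(r)\le0$ if $E=0$.*

*Proof.* Write $o_b=\theta^j_b\sqrt n\,y_b$. In group $b$, the marked cell has $r_i=A(1-o_b)$. Cells of the opposite sign have $r_i=A(o_b-1)$, and the others have $r_i=-A(1+o_b)$. If $E=0$, then $r\le0$ and $h(r)\le0$.

In case (a), group $b$ carries the two values $\pm A|1-o_b|$. Symmetry and averaging over permutations of the groups give $h(r)\ge\omega_\pm(AE)$. Since $\omega_\pm(s_\pm^2)\ge1$, convexity gives $\omega_\pm(AE)\ge KE$ when $KE\ge1$. Otherwise the claim follows from $\omega_\pm\ge0$.

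In case (c), choose in each group a cell of value $A|1-o_b|$ and spread weight $1/(4n)\le m/(\alpha N)$ over it. Spread the remaining weight over the idle indices. These weights are feasible and give $h(r)\ge AE/4=KE$. ∎

**Initial gap.** We have $g(z_0)=0$ and $r(z_0)\le0$, so $F(z_0)\le0$. In case (a), $h(r)\ge\langle\bar p,r\rangle=0$. In case (b), $h(r)\ge\langle\bar p,r\rangle\ge-K\|y\|$. In case (c), the idle indices give $h(r)\ge0$. Since $U\ge-(2S+1)$,

$$F(z_0)-\inf F\le CTS.\tag{12}$$

### B.3 No Early Stationary Points

**Lemma B.3.** *If $v\in\partial F(z)$ and $\|v\|\le1/4$, then $\|x^j\|\le R-1$ and $x^j_{a_j}\ge2S$ for all $j\le T$.*

*Proof.* Write $v=\nabla g+\sum_ip_i\nabla r_i$ with $p\in\partial h(r)$. Its $y$-part is

$$v_y=k+\lambda y+u,\qquad u=\sum_ip_i\nabla_yr_i.\tag{13}$$

Here $k$ comes from the locks, and $\|k\|_\infty\le C_0/\sqrt n$. The term $\lambda y$ comes from the penalty, with $\lambda\in[0,1]$ and $\|\lambda y\|=\zeta:=(\|y\|-1)_+$. Every $y^\circ$ in the unit ball satisfies

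$$\langle\lambda y,y-y^\circ\rangle\ge\zeta^2,\qquad\|y-y^\circ\|\le\zeta+2 .$$

We first prove two claims.

- **(I)** $\|\sum_ip_i\nabla_xr_i\|\le1/8$.
- **(II)** If $w_j=1$ for some $j\le T$, then $\gamma_j(y)=1$.

*Cases (a) and (c).* The map $y\mapsto h(r)$ is convex with subgradient $u$. For (II), pair (13) with $y-\theta^j/\sqrt n$. Lemma B.2 gives

$$(K-C_0)E-1+\zeta^2\le(\zeta+2)/4\le\zeta^2+1 .$$

Hence $E\le1/4$. Since $V$ is $1$-Lipschitz, $\kappa_j\ge1-E\ge3/4$.

In case (c), the norm in (I) is at most $CA/S\le1/8$ by Lemma B.1. In case (a), $y^\circ=\Phi/\sqrt n$ lies in the unit ball and minimizes $y\mapsto h(r)$. Pairing (13) with $y-y^\circ$ gives $\zeta^2\le(C_0+1/4)(\zeta+2)$. So $\zeta$ is bounded in terms of $C_0$, and by (13) so is $\|u\|$. The form of $r$ gives

$$\sum_ip_i\nabla_xr_i=-\frac1{\sqrt n}\sum_bu_b\nabla\Phi_b .$$

This has norm at most $C\|u\|/S\le1/8$.

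*Case (b).* Here $\|r\|_\infty\le D:=3KS_0N$, and we may assume $\omega(D)\le1$. Apply (2) to $(r,p)$ and $(0,\bar p)$. The bracket is at most $\omega(D)$, so $\|p-\bar p\|_1\le2/D\le1/N$. The total weight $\pi_b$ of group $b$ therefore lies in $[1/N,3/N]$.

We have $u_b=-K\sqrt n\,\pi_bV'(y_b/S)\Phi_b$, so $\|u\|\le3K/2$. Then (13) gives $\|y\|\le3K$. The norm in (I) is thus at most

$$\sum_b\pi_bK\sqrt n\,|y_b|\,C/S\le CK^2/S\le1/8 .$$

If $w_j=1$, then $\Phi=\theta^j$. Also $V'(y_b/S)=1$. Using $N\le3n$ in (13),

$$\lambda\,\theta^j_b\sqrt n\,y_b\ge K/3-C_0-\sqrt n\,|v_{y,b}|\ge2-\sqrt n\,|v_{y,b}| .$$

All but $n/16$ groups have $\sqrt n|v_{y,b}|\le1$, and for those $\theta_b^j\sqrt n\,y_b\ge1$. So $\kappa_j\ge15/16-3/16=3/4$, which proves (II).

*Conclusion.* The part of $v$ in block $j$ is

$$v^j=\big[U'(t_j)-w_j\gamma_jV'(t_j)\big]\nabla t_j+\lambda_jx^j+\mathrm{err}_j,$$

where $\lambda_j\ge0$ and $\|\lambda_jx^j\|=(\|x^j\|-R/2)_+$. The last term collects all derivatives of windows. By (I) and Lemma B.1, its norm is at most $1/4$.

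It follows that $(\|x^j\|-R/2)_+\le C_1$, with $C_1$ depending only on $\chi$. For large $R_0$ this gives $\|x^j\|\le R-1$ and $2S\lambda_j\le1/4$. In particular $t_j=x^j_{a_j}$ near $z$.

Suppose $j$ is the first stage with $t_j<2S$. If $|t_j|\ge2$, then $U'(t_j)=-1$. If $|t_j|<2$, then $w_j=1$ and $V'(t_j)=1$, and (II) gives $\gamma_j=1$. Both terms of the bracket are always nonpositive, so in either case the bracket is at most $-1$. Then $v^j_{a_j}\le-1+\frac14+\frac14$, which contradicts $\|v\|\le1/4$. ∎

By Lemma B.3 and the normalization, every successful output has $t_T\ge2S-1\ge1$.

### B.4 Each Stage Is Expensive

**Lemma B.4.** *Let $M=\lfloor nq/1000\rfloor$ and $d_0\ge80R^2T^2M$. An algorithm that makes at most $(T-1)M/2-1$ queries outputs a point with $t_T\ge1$ with probability at most $0.15$.*

*Proof.* Fix the random seed of the algorithm. Count its output as one more query, and pad with dummy queries afterwards. We run the algorithm against a referee who keeps a current stage $J$, initially $1$. On a query $(i,x,y)$ the referee acts as follows.

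- If $\kappa_J(y)\ge1/2$, or this is the $M$-th query of the stage, the referee reveals $a_J$ and all marks of stage $J$. The stage ends.
- Otherwise the referee reveals only whether $i$ is marked at stage $J$.

The referee then answers as if $t_k\equiv0$ for every unrevealed $a_k$, and as if $i$ were unmarked at all stages after $J$. The answer is therefore a function of revealed information. The game stops after stage $T$, so it has at most $TM$ queries.

*The referee is usually truthful.* Call a query an *accident* if $|t_k|\ge1$ for some $k\ge J$. Suppose a query is not an accident. Near the query point we then have $\mu_J=1$, so $w_k=0$ for $k>J$. Also $U(t_k)=0$ for $k\ge J$, and $\gamma_J=0$ unless the stage ends. Hence the referee's answer is the true one.

Given the past, each unrevealed $a_k$ is uniform. The event $|t_k|\ge1$ requires $\|x^k\|\le2R$ and $|x^k_{a_k}|\ge1$, so it has probability at most $4R^2/d_0$. The probability of any accident is at most $4R^2T^2M/d_0\le0.05$.

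*A stage usually lasts $M$ queries.* At the start of a stage $J\ge2$, its marks are independent of the past. Consider the $M$ queries that would be made if the stage never ended early.

Call a group *hit* once its marked cell has been queried. In a group that is not yet hit and has fewer than $q$ tried cells, a query hits with probability at most $1/q$. At most $M/q$ groups ever have $q$ tried cells. So the expected number of hit groups is at most $2M/q\le n/500$. With probability at least $0.96$, this number never exceeds $n/20$.

Given the past, the signs $\theta_b^J$ are independent. A group that is not hit and has $k_b$ tried cells has conditional mean

$$|\mathbb E\,\theta_b^J|\le\min\Big\{1,\frac{k_b}{2q-k_b}\Big\}\le\frac{k_b}q .$$

While at most $n/20$ groups are hit, the next query therefore has $\mathbb E\,\kappa_J(y)\le3(1/20+1/1000)<1/4$. By Hoeffding's inequality, $\kappa_J(y)\ge1/2$ has conditional probability at most $e^{-n/288}$. Since $n\ge C\log(2q)$, we have $Me^{-n/288}\le0.01$. So the stage ends early with probability at most $0.05$.

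By Markov's inequality, with probability at least $0.9$ at least half of the stages $2,\dots,T$ last $M$ queries. The output is then submitted while $J\le T$, and $t_T\ge1$ would be an accident. ∎

**Proof of Theorem 4.1.** Take $T=\lfloor c\Delta/(\Lambda S)\rfloor$. The assumptions give $T\ge2$, and by (12) the rescaled gap is at most $\Delta$. By Lemmas B.3 and B.4, success with probability $2/3$ on every instance requires at least

$$cTnq\ \ge\ c\,\frac{nq}S\,\frac{L\Delta}{\varepsilon^2}$$

queries. Insert the values of $n$, $q$ and $S$, using (11) in case (c). ∎

## C Proofs for the Example Risks

### C.1 Proof of Lemma 5.1

Both penalties are $1$-strongly convex on $\mathcal S_N$ with respect to $\|\cdot\|_1$. Let $p$ and $p'$ be maximizers at $z$ and $z+e$, and let $u=\|p'-p\|_1\le4\delta$. Then

$$h(z+e)-h(z)-\langle p,e\rangle\le uD-\nu u^2/2,$$

which gives the upper bound.

For the lower bound, take $p\in P$ with $\|p-\bar p\|_1=2\delta$, and let $n=\lfloor N/2\rfloor$. Let $\kappa$ be the sum of the $n$ largest entries of $p$ minus the sum of the $n$ smallest. Then

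$$\kappa=\sum_i|p_i-\mathrm{median}(p)|\ge\tfrac12\|p-\bar p\|_1=\delta .$$

Averaging within these two sets and permuting gives $p'\in P$ with $\langle p',e^\pm\rangle=\kappa$ and $\|p'-\bar p\|_\infty\le\kappa/n$. For $0<u\le\delta$, the point $p''=\bar p+(u/\kappa)(p'-\bar p)$ lies in $P$. It satisfies $\langle p'',e^\pm\rangle=u$ and $\Omega(p'')\le N\|p''-\bar p\|^2\le9u^2$. Hence $\omega_\pm(D)\ge uD-9\nu u^2$. Choose $u=\min\{\delta,D/(18\nu)\}$. ∎

**The table.** For $\mathrm{CVaR}_\alpha$, a set containing a fraction $u$ of the indices has excess weight at most $\min\{1,u/\alpha\}-u\le1-\alpha$. A set of $\lfloor\alpha N\rfloor$ indices attains at least $(1-\alpha)/2$. So $\delta=\Theta(1-\alpha)$. For KL and $\chi^2$ balls, Pinsker's inequality and the points $\bar p+c\sqrt\beta\,e^\pm/N$ give $\delta=\Theta(\sqrt\beta)$.

### C.2 Proof of Theorem 5.3

The lower bound is Theorem 4.1(c), and Theorem 3.1 gives the upper bound $O(NL\Delta/\varepsilon^2)$. It remains to attain $O(\sigma^2L\Delta/(\alpha\varepsilon^4))$. We use trust-region prox-linear steps, solved by stochastic subgradients in the threshold formulation of [15].

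At the current point $x$, let $\varphi(d)$ be the CVaR of the numbers $f_i(x)+\langle\nabla f_i(x),d\rangle$. It is convex, and $|F(x+d)-\varphi(d)|\le L\|d\|^2/2$. For a radius $\rho$ let $\Gamma=\varphi(0)-\min_{\|d\|\le\rho}\varphi(d)$.

**Lemma C.1.** *If $\alpha m\ge4$, then $2m+1$ queries suffice to find $d$ with $\|d\|\le\rho$ and*

$$\mathbb E\,\varphi(d)\le\varphi(0)-\Gamma/2+C\sigma\rho/\sqrt{\alpha m}.$$

*Proof.* Query $g=\nabla f_1(x)$. The function $\varphi-\langle g,\cdot\rangle$ is $\sigma$-Lipschitz. If $\|g\|\ge3\sigma$, then $d=-\rho g/\|g\|$ gains at least $\rho(\|g\|-\sigma)\ge\rho(\|g\|+\sigma)/2\ge\Gamma/2$. So assume $\|g\|<3\sigma$.

*The threshold.* Let $z_i(d)=f_i(x)+\langle\nabla f_i(x)-g,d\rangle$. Let $Q_d$ be the nonincreasing rearrangement of these numbers, viewed as a function on $(0,1)$. Then $\|Q_d-Q_0\|_\infty\le\sigma\|d\|$ and $\varphi(d)=\langle g,d\rangle+\frac1\alpha\int_0^\alpha Q_d$. For $\beta\in(0,1)$,

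$$\int_0^\beta Q_d=\min_\theta\ \beta\theta+\frac1N\sum_i(z_i(d)-\theta)_+,\tag{14}$$

and the minimum is attained at $\theta=Q_d(\beta)$.

Sample $m$ losses at $x$, and let $\theta_0$ be the $k$-th largest value, where $k=\lceil\alpha m\rceil$. We can write $\theta_0=Q_0(\beta)$ with $\beta\sim\mathrm{Beta}(k,m+1-k)$. So $\iota:=|\beta-\alpha|/\alpha$ has $\mathbb E\,\iota\le C/\sqrt{\alpha m}$. On the domain $\|d\|\le\rho$, $|\vartheta|\le2\rho$, define the convex function

$$H(d,\vartheta)=\langle g,d\rangle+\sigma\vartheta+\frac1{\alpha N}\sum_i(z_i(d)-\theta_0-\sigma\vartheta)_+ .$$

Replacing the term $\sigma\vartheta$ by $(\beta/\alpha)\sigma\vartheta$ changes $H$ by at most $2\sigma\rho\iota$. After this replacement, (14) shows that the minimum over $\vartheta$ is attained in $[-\rho,\rho]$. It equals $\varphi(d)+\frac1\alpha\int_\alpha^\beta Q_d$ up to a constant, and the integral term is within $\sigma\rho\iota$ of its value at $d=0$. Hence there is $(d^\circ,\vartheta^\circ)$ with $\|d^\circ\|\le\rho$ and $|\vartheta^\circ|\le\rho$ such that, throughout the domain,

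$$\varphi(d)-\varphi(0)+\Gamma\le H(d,\vartheta)-H(d^\circ,\vartheta^\circ)+6\sigma\rho\iota.\tag{15}$$

*Minimizing $H$.* Run $m$ steps of projected stochastic subgradient descent on $H$, starting at the origin. Use uniform indices and step size $\lambda=(\rho/\sigma)\sqrt{\alpha/m}$. Let $\alpha w_t$ be the fraction of indices with a positive hinge at step $t$. The stochastic subgradient has second moment at most $20\sigma^2+4\sigma^2w_t/\alpha$, and its $\vartheta$-component has mean $\sigma(1-w_t)$.

Apply the standard regret bound with the shifted comparator $(d^\circ,\vartheta^\circ+2\lambda\sigma/\alpha)$. It is feasible because $\alpha m\ge4$. For the average iterate $(\bar d,\bar\vartheta)$ and the average $\bar w$ of the $w_t$, we get

$$\mathbb E\Big[H(\bar d,\bar\vartheta)-H(d^\circ,\vartheta^\circ)+\frac{2\lambda\sigma^2}\alpha(\bar w-1)\Big]\le\frac{5\rho^2}{2\lambda m}+10\lambda\sigma^2+\frac{2\lambda\sigma^2}\alpha\,\mathbb E\,\bar w .$$

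The terms in $\bar w$ cancel, so the expected gap is at most $15\sigma\rho/\sqrt{\alpha m}$. Together with (15) this proves the lemma. ∎

Now let $u=\hat x-x$. By (5), $\varphi(u)\le\varphi(0)-L\|u\|^2$. If $\|u\|\ge\rho$, convexity gives $\Gamma\ge L\rho\|u\|$. In all cases $\Gamma\ge\rho G(x)/2-L\rho^2$. The step from Lemma C.1 therefore satisfies

$$\mathbb E\,F(x+d)\le F(x)-\rho G(x)/4+L\rho^2+C\sigma\rho/\sqrt{\alpha m}.$$

Take $\rho=c\varepsilon/L$ and $m=\lceil C\sigma^2/(\alpha\varepsilon^2)\rceil$, and make $\lceil CL\Delta/\varepsilon^2\rceil$ such steps. Summing shows that a uniformly random iterate has $\mathbb E\,G\le\varepsilon/3$. Markov's inequality completes the proof. ∎
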